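# Estimating Non-Parametric Models in Crowd-Sourcing When Workers Are Only Partially Ordered

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Moitra showed that an $n\times n$ bivariate isotonic matrix with shuffled rows can be estimated efficiently at essentially the minimax rate. Their model requires that of any two workers, one is at least as good at every task. We ask what happens when the workers only form a partial order of width $w$, and answer the question for every $w$. Up to logarithmic factors, the minimax rate in average squared error is $\min(\sqrt w,n^{1/3})/n$. We give a polynomial time estimator, which does not know $w$, whose error has the additional term $\min(w^{2/3},n^{1/5})/n$. Under the bipartite planted clique conjecture, neither exponent in this term can be improved. So a computational gap opens as soon as the width is polynomial, peaks at $w=n^{3/10}$, and closes again at $w=n^{2/5}$. For $w\ge n^{1/4}$ the same rates hold when the columns are shuffled too. Our estimator does not sort the rows. It repeatedly corrects each one along a direction learned from the others.

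**Keywords:** Shape-constrained estimation, bivariate isotonic matrix, partial order, computational vs. statistical gap

## 1. Introduction

### 1.1. Background

Suppose that $n$ workers attempt $n$ tasks, and that worker $i$ succeeds at task $j$ with probability $M_{ij}$. We see about one attempt per entry, and want an estimate $\widehat M$ with small *risk*
$$\frac1{n^2}\,\mathbb E\|\widehat M-M\|_F^2 .$$
The permutation-based model of Shah et al. (2021) assumes that $M$ becomes *bivariate isotonic*, meaning nondecreasing along rows and columns, once workers and tasks are put in the right order.

When the order of the tasks is known, this model is well understood. The minimax rate is $\widetilde\Theta(n^{-1})$. Mao et al. (2020) reached $\widetilde O(n^{-3/4})$ in polynomial time. Liu and Moitra (2020) reached $n^{-1+o(1)}$ by using many rows to decide how two rows should be compared. Pilliat et al. (2023) obtained the minimax rate up to logarithms for all shapes and sample sizes. When the order of the tasks is unknown, Liu and Moitra reached $n^{-5/6+o(1)}$, which Pilliat et al. (2024) sharpened to $\widetilde O(n^{-5/6})$.

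These estimators sort the workers and then run isotonic regression, so they need every two workers to be comparable. Yet a careful novice may beat a careless expert on easy tasks and lose on hard ones, even though both agree on which tasks are hard. The survey of Carpentier and Verzelen (2025) mentions an objection of this kind. A standard measure of how far a partial order is from being total is its *width*, the largest number of pairwise incomparable elements.

**Question 1** *Suppose that the workers agree on the order of the tasks, but are themselves only partially ordered, with width $w$. How well can $M$ be estimated, and can it still be done efficiently?*

Isotonic regression on each row separately has risk $O(n^{-2/3})$ for every $w$. We know of no better published guarantee for an efficient estimator, even for $w=2$. Shah et al. (2019b) study a different relaxation, in which $M$ is a sum of permuted bivariate isotonic matrices. Planted clique lower bounds are known for *adapting* to simple instances of permutation-based models (Shah et al., 2019a; Pananjady and Samworth, 2022), whereas our question concerns the worst-case rate.

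### 1.2. Our Results

Let $\mathsf{Wid}(w)$ be the set of matrices in $[0,1]^{n\times n}$ whose rows are nondecreasing and have width at most $w$ in the entrywise order. The model of Liu and Moitra with known task order is $\mathsf{Wid}(1)$. Define
$$\rho_{\rm stat}(w)=\min\big(w^{1/2},n^{1/3}\big),\qquad \rho_{\rm comp}(w)=\rho_{\rm stat}(w)+\min\big(w^{2/3},n^{1/5}\big).$$
Our main result is an algorithm. It adapts to the width, and it tolerates matrices that are only close to the model.

**Theorem 1** *There is a polynomial time estimator such that, for every $M\in[0,1]^{n\times n}$ and every $w\in[n]$,*
$$\mathbb E\|\widehat M-M\|_F^2\le Cn\,\rho_{\rm comp}(w)\log^{22}n+C\log^6n\min_{\Theta\in\mathsf{Wid}(w)}\|M-\Theta\|_F^2 .$$
*In particular, its risk on $\mathsf{Wid}(w)$ is $\widetilde O(\rho_{\rm comp}(w)/n)$.*

Unlimited computation can sometimes do better. Under a standard conjecture, polynomial time cannot.

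**Theorem 2** *The minimax risk on $\mathsf{Wid}(w)$ is $\Omega(\rho_{\rm stat}(w)/n)$ and $\widetilde O(\rho_{\rm stat}(w)/n)$. The same holds if an unknown permutation acts on the columns.*

**Theorem 3** *Assume the bipartite planted clique conjecture. Fix $\alpha\in[0,1]$ and $\delta>0$, and let $w=\lfloor n^\alpha\rfloor$. No randomized polynomial time estimator has risk at most $n^{-\delta}\rho_{\rm comp}(w)/n$ on $\mathsf{Wid}(w)$ for all large $n$.*

Together, the three theorems give the following rates, up to $n^{o(1)}$ factors.

| Width | Minimax | Polynomial time |
|---|---|---|
| $1\le w\le n^{3/10}$ | $w^{1/2}/n$ | $w^{2/3}/n$ |
| $n^{3/10}\le w\le n^{2/5}$ | $w^{1/2}/n$ | $n^{-4/5}$ |
| $n^{2/5}\le w\le n^{2/3}$ | $w^{1/2}/n$ | $w^{1/2}/n$ |
| $n^{2/3}\le w\le n$ | $n^{-2/3}$ | $n^{-2/3}$ |

The gap comes from not knowing which workers are comparable. Given a partition of the workers into $w$ totally ordered classes, the estimator of Pilliat et al. (2023), applied to each class, would attain the minimax rate up to logarithms.

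Because Theorem 1 tolerates model error, we can also drop the assumption that the order of the tasks is known.

**Theorem 4** *There is a polynomial time estimator with risk $\widetilde O(\rho_{\rm comp}(w)/n+n^{-5/6})$ on every matrix obtained by permuting the columns of a matrix in $\mathsf{Wid}(w)$.*

For $w\ge n^{1/4}$ the first term dominates, so Theorem 3 shows that this is optimal. For smaller $w$, we do not determine the polynomial time rate with unknown task order.

As an application, suppose that each worker has two skills. Let $n$ be a square and $M_{ij}=f(u_i,v_i,j)$, where $f$ takes values in $[0,1]$ and is nondecreasing in each argument. The pairs $(u_i,v_i)$ run through $[\sqrt n]^2$ in an unknown order.

**Corollary 5** *The minimax risk of the two-skill model is $\widetilde\Theta(n^{-3/4})$, whether or not the order of the tasks is known. It is attained in polynomial time.*

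## 2. Problem Setup

Let $\ell=\lceil\log_2n\rceil$, and assume throughout that $n$ is large. Let $U_n$ be the set of nondecreasing vectors in $[0,1]^n$. A *chain* is a set of rows that is totally ordered entrywise. By Dilworth's theorem, $M\in\mathsf{Wid}(w)$ exactly when its rows lie in $U_n$ and can be partitioned into at most $w$ chains.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\Pi_V$ for projection onto $V$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A probability is *negligible* if it is $n^{-\omega(1)}$, and "with high probability" means except with negligible probability. Algorithms may do exact real arithmetic, compute eigenvectors and sample Gaussians.

### 2.1. Sampling Model

As in the earlier work, we receive $\mathsf{Poi}(n^2)$ independent observations. Each is a uniformly random position $(i,j)$ together with a Bernoulli variable of mean $M_{ij}$.

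Split the observations at random into $K=12\ell^7$ parts. From each part form a matrix $Y$. Its entry $Y_{ij}$ is the first observation at $(i,j)$ divided by $1-e^{-1/K}$, or $0$ if there is none. We call these matrices *copies*. They are independent, and each has independent entries in $[0,2K]$ with $\mathbb EY=M$. The entries of the noise $\Xi=Y-M$ are therefore sub-Gaussian with parameter $K$.

Put $\tau=K\ell$. Each of the following holds with high probability, for any matrix $A$ and subspaces $V_1,V_2$ chosen independently of $\Xi$:
$$|\langle\Xi,A\rangle|\le\tau\|A\|_F,\tag{1}$$
$$\|\Pi_{V_1}\Xi\,\Pi_{V_2}\|\lesssim\tau\sqrt{\dim V_1+\dim V_2}.\tag{2}$$
The first is the sub-Gaussian tail bound. The second follows from that tail bound and a union bound over $1/4$-nets of the two unit spheres. We use them only polynomially many times.

### 2.2. Hardness Assumption

In the problem $\mathsf{BPC}(N,m,k,s)$ we are given an $N\times m$ matrix of bits. Under the null hypothesis the bits are independent and uniform. Under the alternative, a uniformly random $k\times s$ submatrix has been overwritten with ones.

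**Conjecture 6** (Brennan and Bresler, 2020, Conjecture 2.3) *If $N$ and $m$ are polynomial in each other, $k=o(\sqrt N)$ and $s=o(\sqrt m)$, then no randomized polynomial time test for $\mathsf{BPC}(N,m,k,s)$ has both error probabilities tending to zero.*

## 3. Technical Overview

This section is informal. The proofs are in the appendices.

### 3.1. Understanding the Exponents

Take a row shaped like a staircase with $m$ steps, each of height $1/m$ and length $tm$. Perturbing each step by up to $1/m$ moves the row by about $t$ in squared distance. Shifting the staircase by a whole step makes it comparable with every such perturbation. So we can use about $n/(tm)$ shifts, with $w$ perturbations at each shift and $k\approx tm/w$ identical rows for each perturbation. Each shift then holds a mixture of $w$ components in dimension $m$.

Even with known labels, a component cannot be learned if $t\ll m/k$, that is, if $t\ll\sqrt w$. Efficient clustering is expected to need $t\gtrsim\min(\sqrt{wm/k},\sqrt m)$; see Even et al. (2025) for low-degree lower bounds. The first threshold reads $t\gtrsim w^{2/3}$. To stay below the second we need $m\ge t^2$, and then the staircase fits into $n$ columns only if $t\le n^{1/5}$.

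### 3.2. Our Method for Correcting Rows

The algorithm must show that no other matrix is harder. It keeps an estimate $x_i\in U_n$ of each true row $\theta_i$. In each round it builds a polynomially long list of directions, and each row moves along the one best aligned with its residual $\theta_i-x_i$. This is a form of matching pursuit (Mallat and Zhang, 1993). A row can test the whole list at polylogarithmic cost in error, so useless directions are harmless. We never have to identify the chains.

We use two ideas of Liu and Moitra. First, differences of size $h$ between monotone vectors are visible in a space of dimension about $1/h$. Second, a chain has total $\ell_1$ length at most $n$, so most of its rows have many others nearby.

The second idea concerns $\ell_1$ distances, while the errors of our estimates are controlled in $\ell_2$. We reconcile the two with the Huber function, which lies below both $2h\|\cdot\|_1$ and $\|\cdot\|^2$ and is superadditive along chains. In the analysis, we cut each chain into pieces of small Huber diameter. The $\ell_1$ bound shows that there are few pieces. The $\ell_2$ bound and superadditivity show that any row can be confused with only about $w$ of them.

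Within a piece there are two possibilities.

- Two estimates disagree. Then their difference, clipped at height $h$, is a good direction for one of the two rows.
- The estimates agree. Then the residuals share a common component, and we have a clustering problem in dimension about $1/h$ with about $w$ groups.

In the second case we project onto principal components and then compare pairs of points, in the manner of Vempala and Wang (2004). Local spectral steps also appear in Liu and Moitra (2020) and Pilliat et al. (2023, 2024).

### 3.3. Our Method for Proving Hardness

We turn a planted biclique into a Gaussian mean shift, following Ma and Wu (2015) and Brennan et al. (2018). This shift is too concentrated to fit between the steps of the staircase, so we flatten it by a rotation, a device also used by Brennan and Bresler (2020). An estimator with small average error could ignore a single planted group. We therefore hide it among many identically distributed groups of our own; compare Kothari et al. (2023).

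## 4. Basic Definitions

A *height* is a number $h\in\{1,1/2,\dots,2^{-\ell}\}$, and a *level* is a number $T\in\{1,2,\dots,2^\ell\}$. We set $L=200\ell$.

**Definition 7** *The Huber function at height $h$ is $H_h(v)=\sum_j\phi_h(v_j)$, where $\phi_h(z)=z^2$ for $|z|\le h$ and $\phi_h(z)=2h|z|-h^2$ otherwise. The vector $\mathrm{clip}_h(v)$ is obtained by truncating each entry of $v$ to $[-h,h]$.*

**Definition 8** *For $x\in U_n$, partition $[n]$ into the intervals*
$$I_a=\{j:\ ah/2\le x_j<(a+1)h/2\},\qquad 0\le a\le 2/h .$$
*Let $V_h(x)$ be the span of the indicators of all prefixes and suffixes of these intervals whose length is a power of two.*

Note that $\dim V_h(x)\le(2/h+1)\cdot2(\ell+1)\le12\ell/h$.

## 5. Algorithms

### 5.1. Meta Algorithm

**Algorithm 1** PURSUIT

Start from $x_1=\dots=x_n=0$. Repeat the following for $\ell^7$ rounds, with six fresh copies $Y^{(1)},\dots,Y^{(6)}$ in each round.

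1. Collect the vectors $\mathrm{clip}_h(x_j-x_i)$ for all heights $h$ and rows $i,j$. We call these *pair directions*.
2. For every height $h$, level $T$ and row $p$, let
$$S_p=\{j:\ H_h(x_j-x_p)\le T/100\},$$
and collect the output of GROUP SEARCH$(S_p,V_h(x_p),T)$.
3. Let $\mathcal D$ consist of the nonzero collected vectors, scaled to unit length, and one arbitrary fixed unit vector.
4. For each $i$, let $u_i\in\mathcal D$ maximize $\langle Y^{(6)}_i-x_i,u\rangle$, and put $a_i=(\langle Y_i^{(6)}-x_i,u_i\rangle-\tau)_+$. Replace $x_i$ by the Euclidean projection of $x_i+a_iu_i$ onto $U_n$.

Output the matrix with rows $x_1,\dots,x_n$.

### 5.2. Group Search

**Goal:** We are given a set of rows $S$, a subspace $V$ and a level $T$. If the residuals of some unknown group of rows in $S$ share a component in $V$, we want good directions for many rows of that group.

**Description:** For $j\in S$ and $1\le a\le5$, put $z_j^{(a)}=\Pi_V(Y_j^{(a)}-x_j)$. Run the following steps for every $1\le q\le\dim V$.

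STEP 1. Let $W\subseteq V$ be spanned by eigenvectors for the $q$ largest eigenvalues of
$$\widehat\Sigma=\tfrac12\sum_{j\in S}\big(z_j^{(1)}z_j^{(2)\top}+z_j^{(2)}z_j^{(1)\top}\big),$$
viewed as an operator on $V$.

STEP 2. For $i,j\in S$ let $\Gamma_{ij}=\langle\Pi_Wz_i^{(3)},\Pi_Wz_j^{(4)}\rangle$. Define
$$Q_i=\{j\in S:\ \Gamma_{jj}\le2LT,\ \ \Gamma_{ij}\ge T/128\}.$$

STEP 3. For each nonempty $Q_i$, output the average $v_i$ of $\Pi_Wz_j^{(5)}$ over $j\in Q_i$.

The list $\mathcal D$ has $\widetilde O(n^3)$ elements, and projection onto $U_n$ is bounded isotonic regression. So PURSUIT runs in polynomial time, though not in the nearly linear time of Liu and Moitra's algorithm. It uses half of the $K$ copies.

## Appendix A. Huber Differences

The three lemmas in this section are deterministic. We write $H$ for $H_h$.

**Lemma 9** *For all vectors $u,v,g$:*

- *(a) $H(v)\le\min(\|v\|^2,\,2h\|v\|_1)$.*
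- *(b) $\sqrt{H(u+v)}\le\sqrt{H(u)}+\sqrt{H(v)}$.*
- *(c) If $u,v\ge0$, then $H(u+v)\ge H(u)+H(v)$.*
- *(d) If $\|g\|_\infty\le h$, then $|\langle g,v\rangle|\le\|g\|\sqrt{H(v)}+H(v)$.*

**Proof** Part (a) holds entry by entry. On $[0,\infty)$ the function $\sqrt{\phi_h}$ is increasing, concave and zero at zero, hence subadditive. Minkowski's inequality then gives (b). Part (c) holds because $\phi_h$ is convex and $\phi_h(0)=0$. For (d), use Cauchy–Schwarz on the entries with $|v_j|\le h$, and $h|v_j|\le\phi_h(v_j)$ on the others. ■

The next lemma says that two estimates of similar rows cannot disagree without revealing a good direction.

**Lemma 10** *Suppose that $D=H(x'-x)>2H(\theta'-\theta)$, and let $u$ be the unit vector along $\mathrm{clip}_h(x'-x)$. Then*
$$\max\big(\langle\theta-x,u\rangle,\ \langle\theta'-x',-u\rangle\big)\ge\sqrt D/8 .$$

**Proof** Let $v=\mathrm{clip}_h(x'-x)$. Then $\|v\|^2\le D$, and $2v$ is the gradient of $H$ at $x'-x$. By convexity,
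$$D/2\ge H(\theta'-\theta)\ge D+2\big\langle v,(\theta'-x')-(\theta-x)\big\rangle .$$
Hence $\langle\theta-x,v\rangle+\langle\theta'-x',-v\rangle\ge D/4$. Divide by $\|v\|$. ■

The last lemma finds a large part of any residual inside a subspace that the algorithm knows.

**Lemma 11** *Let $x,\theta\in U_n$ and $\Delta=\theta-x$, with $\|\Delta\|\ge1$. There are a height $h$ and a vector $g\in V_h(x)$ such that*
$$\|g\|_\infty\le h,\qquad\langle g,\Delta\rangle\ge\tfrac12\|g\|^2,\qquad\|g\|^2\ge\frac{\|\Delta\|^2}{64\ell}.$$

**Proof** Let $n_h$ count the entries with $|\Delta_j|\ge h$. Entries below $2^{-\ell}$ in magnitude contribute at most $1/n$ to $\|\Delta\|^2$, so $\|\Delta\|^2/2\le\sum_h4h^2n_h$. Some height therefore has $h^2n_h\ge\|\Delta\|^2/(16\ell)$.

Suppose that at least $n_h/2$ entries have $\Delta_j\ge h$. In each interval $I_a$ containing such an entry, let $j_0$ be the first one. Every $j\ge j_0$ in $I_a$ satisfies
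$$\theta_j\ge\theta_{j_0}\ge x_{j_0}+h\ge x_j+h/2 .$$
At least half of these indices form a suffix of $I_a$ whose length is a power of two. Let $A$ be the union of these suffixes. Then $|A|\ge n_h/4$ and $\Delta\ge h/2$ on $A$, so $g=h\mathbf 1_A$ works.

Otherwise at least $n_h/2$ entries have $\Delta_j\le-h$. Use the last such entry in each interval, prefixes in place of suffixes, and $g=-h\mathbf 1_A$. ■

## Appendix B. Group Search Analysis

Fix the current estimates and an input $(S,V,T)$ with $\dim V\le m$. Write
$$z_j=\Pi_V(M_j-x_j),\qquad N=|S|,\qquad F=\sum_{j\in S}\|z_j\|^2 .$$

**Lemma 12** *There is an absolute constant $C_0$ with the following property. Let $P\subseteq S$ be a fixed set of $k$ rows. Suppose that $\|z_j\|^2\le LT$ for all $j\in P$, and that the average $\bar z$ of these vectors has $\|\bar z\|^2\ge T/16$. Suppose also that*
$$T\ge C_0\tau^2\left(L+\frac mk+\min\Big\{\sqrt m,\ \frac{\sqrt{Nm}}k+\sqrt{\frac F{kT}}\Big\}\right).\tag{3}$$
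*Then with high probability, for at least $k/(128L)$ rows $i\in P$, GROUP SEARCH outputs a nonzero vector $v$ with*
$$\frac{\langle M_i-x_i,v\rangle}{\|v\|}\ge\frac{\sqrt{T/L}}{1536}.$$

**Proof** We follow the three steps of the subroutine, taking $C_0$ large.

*Step 1.* We claim that some $q$, determined by the first two copies, gives a subspace $W$ with
$$\|\Pi_W\bar z\|^2\ge T/32\qquad\text{and}\qquad\tau^2\sqrt q\le17T/C_0.\tag{4}$$
If the minimum in (3) is $\sqrt m$, take $W=V$.

Otherwise, let $Z$ have rows $z_j$ for $j\in S$, and let $Z+\Xi_a$ have rows $z_j^{(a)}$. For a unit vector $v\in V$,
$$v^\top\widehat\Sigma v-\|Zv\|^2=\langle Zv,(\Xi_1+\Xi_2)v\rangle+\langle\Xi_1v,\Xi_2v\rangle .$$
The column space of $Z$ has dimension at most $m$. So by (2), the first term is $O(\tau\sqrt m\,\|Zv\|)$, uniformly in $v$. Also $\|\Xi_1\|\lesssim\tau\sqrt{N+m}$. The column space of $\Xi_1$ has dimension at most $m$ and is independent of $\Xi_2$. So by (2) again, the second term is $O(\tau^2\sqrt{(N+m)m})$.

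Put $\lambda=kT/96$. By the AM–GM inequality and (3),
$$\big|v^\top\widehat\Sigma v-\|Zv\|^2\big|\le\tfrac12\|Zv\|^2+O\big(\tau^2(\sqrt{Nm}+m)\big)\le\tfrac12\|Zv\|^2+\tfrac12\lambda .$$
Let $q$ be the number of eigenvalues of $\widehat\Sigma$ that are at least $\lambda$. Each corresponding unit eigenvector has $\|Zv\|^2\ge\lambda/3$. Hence $q\le3F/\lambda=288F/(kT)$, which gives the second part of (4).

A unit vector $v\in V$ orthogonal to $W$ has $v^\top\widehat\Sigma v\le\lambda$, and so $k\langle\bar z,v\rangle^2\le\|Zv\|^2\le3\lambda$. Thus $\|\bar z-\Pi_W\bar z\|^2\le T/32$. This gives the first part of (4), and also shows that $q\ge1$.

*Step 2.* Fix this $W$ and put $y_j=\Pi_Wz_j$. Applying (1) to an orthonormal basis of $W$, every noise row has projection of norm at most $\tau\sqrt q$. The third and fourth copies are independent, so (1) gives
$$|\Gamma_{ij}-\langle y_i,y_j\rangle|\le\tau\|y_i\|+\tau\|y_j\|+\tau^2\sqrt q\qquad\text{for all }i,j\in S .$$
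By (3) and (4), this is at most $T/256$ whenever $\|y_i\|^2,\|y_j\|^2\le4LT$. If $\|y_j\|^2>4LT$, then
$$\Gamma_{jj}\ge\tfrac34\|y_j\|^2-4\tau^2-\tau^2\sqrt q>2LT .$$
For each $i\in P$ we conclude that:

- $Q_i$ contains every $j\in P$ with $\langle y_i,y_j\rangle\ge T/64$;
- every $j\in Q_i$ has $\|y_j\|^2\le4LT$ and $\langle y_i,y_j\rangle\ge T/256$.

Over $(i,j)\in P^2$, the inner product $\langle y_i,y_j\rangle$ is at most $LT$ and has average $\|\Pi_W\bar z\|^2\ge T/32$. So it is at least $T/64$ for at least a $1/(64L)$ fraction of the pairs. It follows that at least $k/(128L)$ rows $i\in P$ have $|Q_i|\ge k/(128L)$.

*Step 3.* Take such a row $i$. The fifth copy is independent of $W$ and $Q_i$. By (1) and (3),
$$\langle y_i,v_i\rangle\ge\frac T{256}-\tau\sqrt{LT}\ge\frac T{512},\qquad \|v_i\|\le2\sqrt{LT}+\tau\sqrt{\frac m{|Q_i|}}\le3\sqrt{LT}.$$
Since $v_i\in W\subseteq V$, we have $\langle M_i-x_i,v_i\rangle=\langle y_i,v_i\rangle$, and the lemma follows. ■

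## Appendix C. Pursuit Analysis

Fix $\Theta\in\mathsf{Wid}(w)$, with rows $\theta_i$, and a partition of its rows into at most $w$ chains. Let $e_i=M_i-\theta_i$ and $\beta=\sum_i\|e_i\|^2$.

Consider one round, and condition on the earlier ones. Put
$$\Delta_i=\theta_i-x_i,\qquad E=\sum_i\|\Delta_i\|^2,\qquad\gamma_i=\max_{u\in\mathcal D}\langle\Delta_i,u\rangle,$$
and let $E^+$ be the value of $E$ after the round.

### C.1. Progress in One Round

**Lemma 13** *With high probability,*
$$E^+\le E+2\beta-\tfrac12\sum_i\big(\gamma_i-2\tau-\|e_i\|\big)_+^2 .$$

**Proof** The sixth copy is independent of $\mathcal D$. By (1), $\langle Y_i^{(6)}-x_i,u\rangle$ is within $\tau+\|e_i\|$ of $\langle\Delta_i,u\rangle$ for all $i$ and all $u\in\mathcal D$. Hence $a_i\ge(\gamma_i-2\tau-\|e_i\|)_+$, and $\langle\Delta_i,u_i\rangle\ge a_i-\|e_i\|$ whenever $a_i>0$. Therefore
$$\|\Delta_i-a_iu_i\|^2\le\|\Delta_i\|^2-a_i^2+2a_i\|e_i\|\le\|\Delta_i\|^2-\tfrac12a_i^2+2\|e_i\|^2 .$$
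Projecting onto the convex set $U_n$ does not increase the distance to $\theta_i$. ■

The main step is to show that the sum in Lemma 13 is large until the error reaches its target. Set
$$\Lambda=\tau^2\ell^6,\qquad E_0=\Lambda\,n\,\rho_{\rm comp}(w)+\ell^6\beta .$$

**Lemma 14** *There is an absolute constant $c>0$ such that, if $E\ge E_0$, then with high probability $E^+\le(1-c\ell^{-5})E+2\beta$.*

**Proof** Write $t=E/n$.

*Choosing a scale.* The rows with $\|\Delta_i\|^2\ge t/2$ carry at least half of $E$. For each of them, Lemma 11 gives a height $h$ and a vector $g_i$. Assign the row this height and the level $T$ with $T\le\|g_i\|^2<2T$. Then $\|\Delta_i\|^2\le128\ell T$.

One pair $(h,T)$ accounts for an $\Omega(\ell^{-2})$ fraction of $E$. Fix that pair, and let $B$ be its set of rows. We have
$$|B|\,T\gtrsim nt/\ell^3,\qquad t/\ell\lesssim T\le nh^2.\tag{5}$$
At most $\beta\ell^2/T\le nt/(\ell^4T)=o(|B|)$ rows have $\|e_i\|>\sqrt T/\ell$. Remove them from $B$, which preserves (5).

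Call a row $i\in B$ *helped* if $\gamma_i\ge\sqrt{T/L}/2000$. On $B$, both $\tau$ and $\|e_i\|$ are $o(\sqrt{T/L})$. So each helped row contributes $\Omega(T/\ell)$ to the sum in Lemma 13. By (5), it suffices to find $\Omega(|B|/\ell)$ helped rows.

Let $B'$ be the set of $i\in B$ such that $\langle\Delta_i,u\rangle<\sqrt T/80$ for every normalized pair direction $u$. The rows of $B\setminus B'$ are helped, so we may assume $|B'|\ge|B|/2$. Note that $B'$ does not depend on this round's copies.

*Cutting the chains.* In each chain, go through the rows of $B'$ in increasing order. The first row is the *leader* of a new *piece*. Each later row $i$ joins the current piece if $H(\theta_i-\theta_p)\le T/200$, where $p$ is the leader of that piece. Otherwise it becomes the leader of a new piece.

By Lemma 9(c), two leaders $p,p'$ that are $a$ pieces apart in the same chain satisfy
$$H(\theta_{p'}-\theta_p)\ge aT/200.\tag{6}$$
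The left side is at most $2hn$ by Lemma 9(a). Since $T\le nh$, the total number of pieces is at most
$$\omega=401\,wnh/T .$$

Now let $i,j$ lie in the same piece. By Lemma 9(c), $H(\theta_i-\theta_j)\le T/200$. Lemma 10 and the definition of $B'$ then force $H(x_i-x_j)\le T/100$. In particular, a piece with leader $p$ is contained in $S_p$. Lemma 9(b) also gives
$$H(\Delta_i-\Delta_j)\le\big(200^{-1/2}+100^{-1/2}\big)^2\,T\le0.03\,T.\tag{7}$$

*Each piece has a common component.* Consider a piece $P$ with leader $p$, and the call to GROUP SEARCH with $S=S_p$ and $V=V_h(x_p)$. In the notation of Appendix B we have $z_j=\Pi_V(\Delta_j+e_j)$, and we may take $m=12\ell/h$.

For $j\in P$ we have $\|z_j\|\le\sqrt{128\ell T}+\sqrt T/\ell\le\sqrt{LT}$. By Lemma 11, Lemma 9(d), (7) and $T\le\|g_p\|^2$,
$$\langle g_p,\Delta_j\rangle\ge\big(\tfrac12-\sqrt{0.03}-0.03\big)\|g_p\|^2\ge0.29\,\|g_p\|^2 .$$
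Since $g_p\in V$, every $z_j$ with $j\in P$ has component at least $(0.29-1/\ell)\sqrt T\ge\sqrt T/4$ along $g_p$. Hence $\|\bar z\|^2\ge T/16$. To apply Lemma 12 to $P$, it remains to check (3).

*The sets $S_p$ have small overlap.* If $p$ is a leader and $j\in S_p$, then by Lemma 9(a) and (b),
$$\sqrt{H(x_j-\theta_p)}\le\sqrt{T/100}+\|\Delta_p\|\le\sqrt{LT}.$$
So any two leaders whose sets contain $j$ satisfy $H(\theta_p-\theta_{p'})\le4LT$. By (6), each chain has at most $801L$ such leaders. Thus every row lies in $S_p$ for at most $\nu=801Lw$ leaders $p$.

Attach to each piece the numbers $k=|P|$, $N$ and $F$ of Appendix B. Summing over the pieces,
$$\sum k=|B'|,\qquad\sum N\le\nu n,\qquad\sum F\le2\nu(E+\beta)\le4\nu nt .$$
Call a piece *typical* if
$$k\ge\frac{|B'|}{4\omega},\qquad\frac Nk\le\frac{4\nu n}{|B'|},\qquad\frac Fk\le\frac{16\nu nt}{|B'|}.$$
The pieces violating any one of these conditions contain at most $|B'|/4$ rows in total. So the typical pieces contain at least $|B'|/4$ rows.

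*Typical pieces satisfy (3).* By (5), a typical piece has
$$\frac mk\lesssim\frac{\ell^4w}t,\qquad\frac Nk\lesssim\frac{\ell^4wT}t,\qquad\frac F{kT}\lesssim\ell^4w,\qquad m\lesssim\ell^2\sqrt{\frac nt}.$$
Using $T\gtrsim t/\ell$ and $k\ge1$, we obtain
$$\frac1T\Big(L+\frac mk\Big)\lesssim\ell^5\left(\frac1t+\min\Big\{\frac w{t^2},\frac{n^{1/2}}{t^{3/2}}\Big\}\right),\tag{8}$$
$$\frac{\sqrt m}T\lesssim\ell^5\,\frac{n^{1/4}}{t^{5/4}},\tag{9}$$
$$\frac1T\Big(\frac{\sqrt{Nm}}k+\sqrt{\frac F{kT}}\Big)\lesssim\ell^5\left(\frac w{t^{3/2}}+\frac{w^{1/2}}t\right).\tag{10}$$
Because $t\ge\Lambda\rho_{\rm stat}(w)$, the right side of (8) is $O(\ell^5/\Lambda)$. We also have $t\ge\Lambda n^{1/5}$ or $t\ge\Lambda w^{2/3}$. In the first case the right side of (9) is $O(\ell^5/\Lambda)$, and in the second case the right side of (10) is. Since $\ell^5/\Lambda=1/(\tau^2\ell)$, condition (3) holds for large $n$.

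Apply Lemma 12 to every typical piece. With high probability, at least $|B'|/(512L)$ rows $i\in B'$ have
$$\gamma_i\ge\frac{\sqrt{T/L}}{1536}-\|e_i\|\ge\frac{\sqrt{T/L}}{2000}.$$
These are the required $\Omega(|B|/\ell)$ helped rows. ■

### C.2. Completing the Analysis

**Proof** [Proof of Theorem 1] Let $\Theta$ be a matrix of $\mathsf{Wid}(w)$ closest to $M$, and let $\kappa=c\ell^{-5}$. Use Lemma 14 when $E\ge E_0$, and Lemma 13 otherwise. With high probability, every round satisfies
$$E^+\le(1-\kappa)E+\kappa E_0+2\beta .$$
Initially $E\le n^2$. So after $\ell^7$ rounds,
$$E\le n^2e^{-c\ell^2}+E_0+2\beta/\kappa\lesssim E_0 .$$
Now $\|\widehat M-M\|_F^2\le2E+2\beta$ and $\Lambda=144\,\ell^{22}$. The loss never exceeds $n^2$, so the failure event adds $o(1)$ to its expectation. ■

**Proof** [Proof of Theorem 4] We use Theorem 2.2 of Pilliat et al. (2024), transposed, for a square matrix and sampling effort $1/2$. It states the following. Suppose that some permutation of the columns turns $M\in[0,1]^{n\times n}$ into a matrix $\Theta$ with nondecreasing rows. From $\mathsf{Poi}(n^2/2)$ observations, one can compute in polynomial time a column permutation that turns $M$ into a matrix $M'$ with $\mathbb E\|M'-\Theta\|_F^2=\widetilde O(n^{7/6})$. No relation between different rows is required.

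Apply this to the half of the observations that PURSUIT does not use. Reorder the columns accordingly, run PURSUIT, and undo the reordering. Conditionally on the permutation, Theorem 1 applies to $M'$, with $\Theta\in\mathsf{Wid}(w)$. Taking expectations gives the result. ■

## Appendix D. Minimax Rates

### D.1. Staircases

Our lower bounds use perturbed staircases, a standard tool in isotonic regression (see Chatterjee et al., 2018). Let $m,r$ be positive integers with $mr\le n/2$, and let $G=\lfloor n/(2r)\rfloor$. Take an *offset* $o\in\{0,\dots,G-1\}$ and a *pattern* $a\in[0,1]^m$. Writing $b=\lceil j/r\rceil-o$, define
$$\mathrm{st}(o,a)_j=\begin{cases}0&b\le0,\\ (b-1+a_b)/m&1\le b\le m,\\ 1&b>m.\end{cases}$$
For $b\in[m]$, the $r$ columns with that value of $b$ form *step* $b$. All $m$ steps fit, because $(o+m)r\le n$.

**Lemma 15** *Let $\psi:[0,1]\to[0,1]$ be nondecreasing, and apply it entrywise. Suppose that every row of $M$ is either constant equal to $\psi(0)$ or of the form $\psi(\mathrm{st}(o,a))$. If at most $w$ distinct patterns occur at each offset, then $M\in\mathsf{Wid}(w)$.*

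**Proof** The entry $\mathrm{st}(o,a)_j$ lies between the truncations to $[0,1]$ of $(b-1)/m$ and $b/m$. So each staircase is nondecreasing, and
$$\mathrm{st}(o',a')\le\mathrm{st}(o,a)\qquad\text{for all }o'>o\text{ and all patterns }a,a'.\tag{11}$$
Number the patterns at each offset by elements of $[w]$. The rows with a given number form a chain. The constant rows can be added to any chain. ■

### D.2. Proofs of Theorem 2 and Corollary 5

**Proof** [Proof of Theorem 2] *Lower bound.* Take $r=m^2$ and $\psi(z)=1/4+z/2$. Give $n'$ of the rows fixed offsets, and let each of them have its own unknown pattern in $\{0,1\}^m$. Make the other rows constant.

Flipping one bit changes $r$ entries by $1/(2m)$, a squared distance of $1/4$. Different bits affect disjoint sets of entries. Each entry lies in $[1/4,3/4]$ and is observed once on average. So the Kullback–Leibler divergence caused by a flip is at most $r(2m)^{-2}\cdot\frac{16}3=\frac43$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator satisfies
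$$\max_M\ \mathbb E\|\widehat M-M\|_F^2\gtrsim n'm\tag{12}$$
over this family.

Choose $m=\lceil\rho_{\rm stat}(w)/2\rceil$. Then $m^3\le n/2$ and $m^2\le w$, so $Gw\ge n/4$. We can therefore place $n'\ge n/4$ rows with at most $w$ at each offset. Lemma 15 and (12) give the lower bound.

*Upper bound.* We allow an unknown column permutation. For $w\ge n^{2/3}$ the bound follows from Theorem 4. So it suffices to achieve squared error $\widetilde O(n\sqrt w)$.

Gao and Wellner (2007, Theorem 1.1) show that the coordinatewise nondecreasing functions $[0,1]^2\to[0,1]$ have an $\epsilon$-net in $L^2$ of log-cardinality $O(\epsilon^{-2}\log^2(1/\epsilon))$. Take $\epsilon=(dn)^{-1/4}$. It follows that the $d\times n$ bivariate isotonic matrices have a net with squared Frobenius radius $O(\sqrt{dn})$ and log-cardinality $O(\ell^2\sqrt{dn})$.

If the chains have sizes $d_1,\dots,d_w$, then $\sum_c\sqrt{d_cn}\le n\sqrt w$. There are at most $2^n(n!)^2$ ways to arrange the rows into ordered chains and to order the columns. So the whole class has a net $\mathcal N$ with squared radius $O(n\sqrt w)$ and $\log|\mathcal N|\lesssim\ell^2n\sqrt w$.

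Let $\widehat M$ be the element of $\mathcal N$ nearest to one copy $Y=M+\Xi$, and let $M_0$ be the element nearest to $M$. Then
$$\|\widehat M-M\|_F^2\le\|M_0-M\|_F^2+2\langle\Xi,\widehat M-M_0\rangle .$$
By a union bound, with high probability the inner product is at most $K\sqrt{2\log|\mathcal N|+\ell^2}\,\|\widehat M-M_0\|_F$. Rearranging gives $\|\widehat M-M\|_F^2\lesssim K^2\ell^2n\sqrt w$. ■

**Proof** [Proof of Corollary 5] Workers with the same first skill form a chain, so the width is at most $\sqrt n$. Since $\rho_{\rm comp}(\sqrt n)\le2n^{1/4}$, Theorem 4 gives the upper bound.

For the lower bound, use the family in (12) with $m=\lfloor n^{1/4}/2\rfloor$, so that $G\ge2\sqrt n$. Give worker $(u,v)$ the offset $2\sqrt n-u-v$. By (11), every choice of patterns belongs to the two-skill model. Now apply (12) with $n'=n$. ■

## Appendix E. Computational Lower Bound

We prove Theorem 3. If $\alpha=0$ or $\alpha\ge2/5$, then $\rho_{\rm comp}(w)\asymp\rho_{\rm stat}(w)$ and Theorem 2 suffices. So assume $0<\alpha<2/5$, and suppose that an estimator as in the statement exists. Let
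$$t=\big\lfloor\tfrac12\min(w^{2/3},n^{1/5})\big\rfloor .$$
Then $t\asymp\rho_{\rm comp}(w)$ and $t=n^{\Omega(1)}$. Set
$$m=t^2,\qquad N=r=t^3,\qquad q=\lfloor t^{3/2}\rfloor,\qquad k=\lfloor q/\ell\rfloor,\qquad s=\lfloor t/\ell\rfloor .$$
Conjecture 6 applies to $\mathsf{BPC}(N,m,k,s)$. With $G=\lfloor n/(2r)\rfloor$, we have
$$mr\le n/2,\qquad q+1\le w,\qquad G(qk+N)\le n,\qquad Gqk\gtrsim n/\ell.\tag{13}$$

### E.1. The Reduction

We describe the distributions under the alternative. Let $R^*\subseteq[m]$ be the set of planted columns, and put $\mu=1/\ell$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

*Step 1: Passing to Gaussians.* Replace each one in the input by a draw from $\mathcal N(\mu,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$, using rejection sampling.

The function $2\varphi(x)-\varphi(x-\mu)$ integrates to one. It is negative only for $x>\ell\ln2$, so its negative part has negligible mass. A uniform bit therefore becomes $\mathcal N(0,1)$, up to negligible total variation distance. So we may assume that, given the planted submatrix, the rows are independent, the $k$ planted rows have law $\mathcal N(\mu\mathbf 1_{R^*},I_m)$, and the others have law $\mathcal N(0,I_m)$.

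*Step 2: Adding groups.* For each pair $(o,c)$, where $o$ is an offset and $c\in[q]$, we want a *group* of $k$ vectors with law $\mathcal N(\mu\mathbf 1_R,I_m)$. Here $R$ is a uniformly random $s$-subset of $[m]$, drawn independently for each group. At each offset we also want $N-k$ *plain* vectors with law $\mathcal N(0,I_m)$, for which we put $R=\emptyset$.

Choose $(o^*,c^*)$ uniformly. The $N$ input rows supply the group $(o^*,c^*)$ together with the plain vectors at offset $o^*$. This does not require knowing which input rows are planted. We generate all the other vectors ourselves. By (13), there are at most $n$ vectors in total.

*Step 3: Rotating onto a staircase.* Draw one Haar-random $m\times m$ orthogonal matrix $O$. Let $J_o:\mathbb R^m\to\mathbb R^n$ be the isometry that sends the $b$-th basis vector to $r^{-1/2}$ times the indicator of step $b$ at offset $o$.

For each vector $X$ at offset $o$, draw independent $Z_0,\dots,Z_\ell\sim\mathcal N(0,I_n)$, and let $\bar Z$ be the average of $Z_1,\dots,Z_\ell$. Form
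$$X_d=\mathrm{st}(o,\tfrac12\mathbf 1)+\frac{J_oOX+(I-J_oJ_o^\top)Z_0}{\sqrt\ell}+Z_d-\bar Z,\qquad d\in[\ell].$$
Given $O$ and $R$, these vectors are jointly Gaussian. The covariance between $X_d$ and $X_{d'}$ is $(\frac1\ell+\mathbf 1\{d=d'\}-\frac1\ell)I_n$, so they are independent with identity covariance. Their common mean is
$$\mathrm{st}(o,\tfrac12\mathbf 1)+\frac\mu{\sqrt\ell}J_oO\mathbf 1_R=\mathrm{st}(o,a_R),\qquad a_R=\tfrac12\mathbf 1+\frac{m\mu}{\sqrt{r\ell}}\,O\mathbf 1_R.\tag{14}$$
By concentration on the sphere, with high probability every group has $\|O\mathbf 1_R\|_\infty\le\ell\sqrt{s/m}$. On this event
$$\|a_R-\tfrac12\mathbf 1\|_\infty\le\sqrt{\frac{ms}{r\ell}}\le\frac1\ell,$$
so every $a_R$ is a valid pattern.

*Step 4: Passing to bits.* Let $M$ have a row $\Phi(\mathrm{st}(o,a_R))$ for each vector $X$, and let its remaining rows be constant equal to $\Phi(0)=1/2$. At most $q+1\le w$ patterns occur at each offset. By Lemma 15, $M\in\mathsf{Wid}(w)$ with high probability.

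The indicators $\mathbf 1\{(X_d)_j>0\}$ give $\ell$ independent Bernoulli observations of each entry of the corresponding row. For the constant rows we toss fair coins. For each entry, keep a $\mathsf{Poi}(1)$ number of its observations. With high probability no entry needs more than $\ell$. Finally, shuffle the rows uniformly and list the observations in random order. Up to negligible total variation distance, we have produced a sample from $M$ in the model of Section 2.1.

### E.2. The Test

Run the estimator, and truncate the entries of $\widehat M$ to $[\Phi(0),\Phi(1)]$. For each of the $N$ rows $i$ that came from the input, compute
$$y_i=\frac{\sqrt\ell}\mu\,O^\top J_{o^*}^\top\Big(\Phi^{-1}(\widehat M_i)-\mathrm{st}(o^*,\tfrac12\mathbf 1)\Big),$$
and let $\widehat R_i$ index the $s$ largest coordinates of $y_i$. Declare the input planted if, for some $i$, at least $k$ rows of the input each have at least $0.9s$ ones in the columns $\widehat R_i$. All of this takes polynomial time.

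*Under the null.* By Hoeffding's inequality, the probability that some $k\times s$ submatrix has at least a $0.9$ fraction of ones is at most $N^km^se^{-0.32ks}$. This tends to zero, because $k$ and $s$ are $n^{\Omega(1)}$. So the test errs with probability $o(1)$, whatever the estimator does.

*Under the alternative.* The function $\Phi^{-1}$ is $5$-Lipschitz on $[\Phi(0),\Phi(1)]$. So by (14), when the patterns are valid, every planted row satisfies
$$\|y_i-\mathbf 1_{R^*}\|^2\le25\,\ell^3\,\|\widehat M_i-M_i\|^2.\tag{15}$$

After shuffling, the joint law of $M$, the observations and the group labels of the rows does not depend on $(o^*,c^*)$. Hence the expected error on the planted group is the average of the expected errors on all $Gq$ groups. The assumed risk bound gives $\mathbb E\|\widehat M-M\|_F^2\lesssim n^{1-\delta}t+o(1)$, since negligible events contribute only $o(1)$. We may assume $\delta<1$. By (13), a uniformly random planted row then has
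$$\mathbb E\|\widehat M_i-M_i\|^2\lesssim\frac{n^{1-\delta}t}{Gqk}\lesssim\ell\,t\,n^{-\delta}.$$

Since $\ell^4tn^{-\delta}=o(s)$, Markov's inequality and (15) show that, with probability $1-o(1)$, some planted row has $\|y_i-\mathbf 1_{R^*}\|^2\le s/40$. Among indicators of $s$-sets, $\mathbf 1_{\widehat R_i}$ is closest to $y_i$. Therefore
$$|\widehat R_i\,\triangle\,R^*|\le4\|y_i-\mathbf 1_{R^*}\|^2\le s/10 .$$
Each of the $k$ planted rows of the input then has at least $0.9s$ ones in $\widehat R_i$, and the test declares the input planted.

Both error probabilities tend to zero, which contradicts Conjecture 6. This proves Theorem 3. ■
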